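# What It Costs to Score Every Tree Shape from One Fixed Bank: Count Nested Forks

Claude

*Autonomous unpublished manuscript*

## Abstract

One set of independent attempts gives pass@k at every smaller budget. When attempts share prefixes, the $k$ attempts of a $d$-step generator form a tree, and the probability that one of them passes depends on its shape. We ask how many attempts a single bank needs in order to estimate this probability for every shape. The generator is arbitrary, and the shapes of bank and target are chosen without seeing generated content. A fixed bank gives unbiased estimates exactly for the trees it contains, so unbiasedness costs $k^{\Theta(\log k)}$ attempts at $d=k$. Allowing an error $\varepsilon\le 1/6$ does not make the cost polynomial: even a randomised bank needs $\frac13\binom{d-1}{m}$ attempts, with $m=\log\log k-O(1)$. Our main theorem shows that
$$(kd/\varepsilon)^{O((\log\log k)^2+\log\log(1/\varepsilon))}$$
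attempts suffice, for all shapes simultaneously and from pass/fail outcomes alone. At fixed accuracy the exponent is thus determined up to squaring. The saving does not extend to arbitrary functions of the pass/fail pattern, which again cost $k^{\Theta(\log k)}$ at $d=k$ and constant error.

## 1 Introduction

Consider a team choosing how to spend sixteen attempts on each question. It could sample sixteen solutions independently, expand four plans four times each, or fork in two at four points of the reasoning. Each option is a tree with sixteen leaves, and each has its own success probability. For independent attempts, one stored set of samples serves every smaller budget (Chen et al., 2021). What must be stored so that every tree can be scored afterwards?

Anonymous (2027) shows that shared state obstructs such reuse. From $R$ runs, each holding many attempts that share a state, the independent-attempt pass@k has a uniformly unbiased estimator only if $R\ge k$. The remedy proposed there is to repeat the named procedure in fresh runs. That settles the evaluation of one procedure. There are exponentially many tree shapes, however, and the obvious bank containing them all has $k^d$ attempts.

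We ask which trees a bank estimates without bias, whether tolerating error allows a polynomial bank, and how small a bank can then be. The answers depend on how deeply forks are nested. Forking an attempt at every step multiplies the cost by about $d$, and forking those forks multiplies it again. Exact evaluation needs about $\log k$ levels of nesting. Approximate evaluation of success needs a number of levels polynomial in $\log\log k$. Logarithms are to base 2.

**Contributions.**

- **What a fixed bank estimates without bias** (§3). Exactly the success probabilities of the trees that embed in it (Theorem 3.3).
- **No polynomial bank at constant error** (§4). The bound covers randomised banks and any number of questions, provided the bank's shape does not depend on generated content (Theorem 4.1). General scores need an exponent of order $\log k$ (Theorem 4.2).
- **A bank with exponentially less nesting** (§5). A bank with $O((\log\log k)^2+\log\log(1/\varepsilon))$ levels of nesting gives simultaneous intervals of half-width $\varepsilon$ for all trees with at most $k$ leaves (Theorem 5.1).

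| Required for every tree with at most $k$ leaves | Attempts needed at $d=k$, fixed $\varepsilon\le1/6$ |
|---|---|
| Success probability, unbiased, from a fixed bank | $k^{\Theta(\log k)}$ |
| Every $[0,1]$-valued score, to error $\varepsilon$ | $k^{\Theta(\log k)}$ |
| Success probability, to error $\varepsilon$ | between $k^{(1-o(1))\log\log k}$ and $k^{O((\log\log k)^2)}$ |

## 2 Related work

**Estimability and reuse.** The closest work is Anonymous (2027), whose threshold applies the degree criterion of Halmos (1946) to two-stage sampling. For independent attempts, Singh and Singh (2026) and Zhang et al. (2026) study extrapolation in $k$, and Sarkar and Baichoo (2026) certify whole scaling curves. Wang et al. (2026) tune test-time controllers on a frozen replay pool. Kearns et al. (2000) evaluate many policies on reusable trajectory trees, whose size is exponential in the horizon. We know of no earlier bounds for a bank serving all prefix-sharing shapes.

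**Universal trees and the timing of information.** Trees containing every small tree have quasi-polynomial size (Jurdziński and Lazić, 2017; Czerwiński et al., 2019). They give the best bank we know how to obtain from earlier work, and Theorem 5.1 goes below their minimum size. Our counting lemma adapts Pajor's (1985) induction for shattered sets. Our hard instances iterate the contrast between early and late revelation that underlies the hierarchy of Hoover and Keisler (1984).

**Newton's method and capacity.** Esparza et al. (2010a) relate Newton iterates to the nesting depth, or Strahler number, of trees. Error halving for quadratic branching-process equations is due to Esparza et al. (2010b) and Etessami et al. (2012, Lemmas 3.5 and 3.7); Proposition 5.4 adapts it. By itself it gives an exponent of order $\log k$. Lyons (1992) compares survival probability with capacity, and our $p$-capacity recursion is standard (Pemantle and Peres, 2010). Continuation in $p$ appears in flow algorithms (Adil and Sachdeva, 2020). The main new step is Proposition 5.3, which gains a factor exponential in $p$ from a constant number of nested forks.

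## 3 Trees and banks

### 3.1 Generators, shapes and records

**Definition 3.1 (Generator and tree).** A *generator* $G$ of depth $d$ is a Markov chain $Z_0,\dots,Z_d$ on standard Borel spaces, with $Z_0$ fixed, and a verdict $X=X(Z_d)\in\{0,1\}$. A *tree* is a finite rooted tree with all leaves at depth $d$. To run $G$ on a tree, give the root the state $Z_0$ and draw each child's state independently given its parent's. An *attempt* is the sequence of states on a root-to-leaf path. Write
$$\operatorname{succ}_G(T):=\mathbb P(\text{some leaf of }T\text{ has }X=1).$$

For a language model, $Z_t$ is the prefix after $t$ steps. A benchmark is included by letting the first step draw the question and giving the target's root one child. Procedures that choose their forks from earlier pass/fail verdicts are also covered, because such a procedure succeeds as often as the tree it builds when every attempt fails.

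A *bank* is a tree $S$ on which $G$ is run once. Its *record* consists of the verdicts and a trace at each vertex. The trace is a function of the state and is part of the unknown generator, so it may be uninformative.

**Definition 3.2 (Bank size).** $N(k,d,\varepsilon)$ is the least $N$ for which there are a random bank with at most $N$ leaves, drawn without reference to $G$, and estimators $\widehat s_T$ such that
$$\mathbb P\big(|\widehat s_T-\operatorname{succ}_G(T)|\le\varepsilon\big)\ge 2/3$$
for every $G$ and every $T$ with at most $k$ leaves. $N^{\mathrm{all}}(k,d,\varepsilon)$ is defined likewise, with a target $\mathbb E_G\,h$ for each such $T$ and each $[0,1]$-valued function $h$ of its verdicts.

### 3.2 A fixed bank is unbiased only for what it contains

An *embedding* is an injective map of vertices that preserves the root and the parent relation.

**Theorem 3.3 (Embedding threshold).** *For fixed trees $S$ and $T$, the record on $S$ admits an estimator unbiased for $\operatorname{succ}_G(T)$ under every $G$ if and only if $T$ embeds in $S$.*

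Take $d=2$, let $S$ be $R$ runs of $n$ attempts, and let $T$ be $k$ runs of one attempt. The criterion becomes $R\ge k$, the threshold of Anonymous (2027) for the class of all mixing laws.

Jurdziński and Lazić (2017) construct a tree with at most
$$U(k,d):=2k\binom{d+\lceil\log k\rceil+1}{d}$$
leaves in which every tree of depth $d$ with at most $k$ leaves embeds (stated in this form in Czerwiński et al., 2019, Theorem 2.2).

**Corollary 3.4.** *The smallest fixed bank giving unbiased estimates for all trees with at most $k$ leaves has between $\binom{d}{\lfloor\log k\rfloor}$ and $U(k,d)$ leaves.*

## 4 How many attempts a bank needs

Theorem 3.3 excludes only exact unbiasedness. The next result shows that a superpolynomial cost remains at constant error.

**Theorem 4.1 (No polynomial bank).** *Let $m,r\ge0$ be integers with $2^r\,32^{2^m-1}\le k$ and $\varepsilon\le 2\cdot12^{-2^r}$. Then*
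$$N(k,d,\varepsilon)\ \ge\ \frac13\binom{d-1}{m+r}.$$
*In particular, for $\varepsilon\le1/6$ one may take $r=0$ and $m=\lfloor\log(1+\frac15\log k)\rfloor$.*

The construction starts from one coin that decides success. One generator tosses it just before a fork at depth $t$, and the other tosses it just after. Only a fork at exactly depth $t$ distinguishes them. We then let the coin choose between two generators of this same kind, and repeat. Each repetition hides another depth and roughly squares the number of leaves needed to expose a constant gap.

A score that can test whether siblings agree exposes the gap with constant branching per hidden depth.

**Theorem 4.2 (General scores).** *For $\varepsilon\le1/3$,*
$$\frac13\binom{d-1}{\lfloor(\log k)/6\rfloor}\ \le\ N^{\mathrm{all}}(k,d,\varepsilon)\ \le\ \lceil\varepsilon^{-2}\rceil\,U(k,d).$$

Both lower bounds persist when the states are token prefixes over a sufficiently large alphabet and are recorded in full (Remark A.3).

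## 5 What to collect instead

A *fork* of an attempt $\omega$ at $t\in\{0,\dots,d-1\}$ keeps its states through depth $t$ and regenerates the rest. A *comb* at $(\omega,t)$ consists of a fork of $\omega$ at $t$, called the spine, and one fork of the spine at each depth $t,\dots,d-1$, called the teeth.

> **Protocol: one bank for all shapes**, with parameters $M$ and $s$.
>
> 1. **Nest the combs.** The level-0 bank at an attempt is empty. The level-$j$ bank at $\omega$ has $M$ independent combs at $(\omega,t)$ for every $t$, and a level-$(j-1)$ bank at every attempt of those combs.
> 2. **Generate once.** Draw one attempt and its level-$s$ bank, and store the verdicts.
> 3. **Name a tree.** Approximate its success probability by a capacity (§5.2), then refine by Newton steps (§5.3). Each update uses one level of the bank.

**Theorem 5.1 (Main theorem).** *Let $k\ge4$, $d\ge1$ and $0<\varepsilon\le1/6$. There are*
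$$s=O\big((\log\log k)^2+\log\log(1/\varepsilon)\big),\qquad M=(kd/\varepsilon)^{O(1)},$$
*and explicit estimators based on the verdicts of this bank such that, for every generator, with probability at least $2/3$,*
$$|\widehat s_T-\operatorname{succ}_G(T)|\le\varepsilon\quad\text{for all trees $T$ with at most $k$ leaves.}$$
*The bank has $(kd/\varepsilon)^{O(s)}$ attempts. All implied constants are absolute.*

Medians over $O(\log(1/\delta))$ independent banks raise the probability to $1-\delta$. Since the guarantee is simultaneous, a budget may be imposed after the data are seen. The best-scoring tree within that budget is then within $2\varepsilon$ of optimal.

### 5.1 One level of combs pays for one sweep

Fix $T$, and put $H:=2+\log k$. We use the heavy-path decomposition (Sleator and Tarjan, 1983). At each internal vertex, pick a child with the most leaves below it. The picked edges split $T$ into paths, one for each leaf. Let $o$ be the path through the root and set $t_o=0$. Every other path $c$ hangs from a vertex of a *parent* path; let $t_c$ be the depth of that vertex.

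Running $G$ on $T$ amounts to generating the attempt of each path $c$ as a fork of its parent's attempt at $t_c$. An unpicked edge at least halves the leaf count, so the paths form a tree of height at most $\log k$. Below, $\sum_c$ and $\prod_c$ range over the children of the path under discussion.

Let $\xi(\omega):=\max\{X(\omega),\varepsilon/(2k)\}$, and let $P_cf(\omega)$ be the expectation of $f$ at a fork of $\omega$ at $t_c$. Define functions of the attempt of path $v$ by
$$u_v=\Phi\big((P_cu_c)_c\big),\qquad \Phi(m):=1-(1-\xi)\prod_c(1-m_c).\tag{1}$$
The constant $P_ou_o$ is the success probability when each attempt passes with probability $\xi$. By a union bound it is within $\varepsilon/2$ of $\operatorname{succ}_G(T)$.

Every attempt also carries a fresh independent random seed. Functions may depend on the seed, and $P_c$ averages over the seed of the fork. A *guess* is a family $g=(g_c)$ of such functions. It is *$\Lambda$-accurate for* a family $y$ if
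$$P_cy_c\le g_c\le\Lambda P_cy_c\quad\text{everywhere, for every path }c.$$

A *chain from $c$* is a sequence $c=v_0,v_1,\dots,v_i$ of paths, with $i\ge0$, each a child of the one before. Its attempts $\omega_0,\dots,\omega_i$ are successive forks at $t_{v_0},\dots,t_{v_i}$, starting from an attempt $\omega$. A *sweep* replaces $g$ by
$$g'_c(\omega)=\sum_{\text{chains from }c}\mathbb E[F\mid\omega],\tag{2}$$
where $F\in[0,1]$ is a known function of the chain and of the values of $\xi$ and $g$ at $\omega_0,\dots,\omega_i$. An *$\eta$-sweep* returns any guess between $g'$ and $(1+\eta)g'$.

One comb contains a copy of every chain, whatever its length. A sweep therefore costs one level of the bank, and the task is to solve (1) in few sweeps.

### 5.2 Capacities give a polylogarithmic approximation

For $\beta>0$ define
$$\varphi_\beta(x):=(1+x^{-1/\beta})^{-\beta},\qquad y_v^\beta:=\varphi_\beta\Big(\xi+\sum_cP_cy_c^\beta\Big).\tag{3}$$
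This is a $p$-capacity with $p=\beta+1$.

**Lemma 5.2 (Comparison).** *For $1\le\beta'\le\beta$,*
$$2^{-\beta}\xi\le y^\beta\le y^{\beta'}\le H^{\beta-\beta'}y^\beta,\qquad y^\beta\le u\le H^\beta y^\beta.$$

**Proposition 5.3 (Contraction).** *Let $\beta\ge100$ and $\eta\le1/(2H)$. Two $\eta$-sweeps turn a $20^\beta$-accurate guess for $y^\beta$ into a $16^\beta$-accurate one.*

When $\beta\ge\log k$, the union bound already gives a $20^\beta$-accurate guess. Each contraction then pays for lowering $\beta$ by a fraction of order $1/\log H$. After $O((\log H)^2)$ sweeps $\beta$ is constant, and the guess is accurate for $u$ within a power of $H$.

### 5.3 Newton steps finish the estimate

**Proposition 5.4 (Newton sweep).** *One exact sweep turns a $(1+\gamma)$-accurate guess for $u$ into a $\big(1+\frac{\gamma^2}{1+2\gamma}\big)$-accurate one.*

Large relative errors halve and small ones square. This contributes $O(\log H+\log\log(1/\varepsilon))$ further sweeps.

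## 6 Limitations

*The remaining gap.* We do not determine the exponent at fixed accuracy. It lies between orders $\log\log k$ and $(\log\log k)^2$. The $\log\log(1/\varepsilon)$ term is necessary in the range covered by Theorem 4.1.

*Scope.* The lower bounds do not cover collection that adapts to observed outcomes. Whether such collection permits a polynomial bank is open. The targets exclude searches that prune by reading intermediate content, such as value-guided beam search. The necessity half of Theorem 3.3 uses generators with uninformative traces.

*Constants.* The results are worst-case and asymptotic. The constants in Theorem 5.1 are far too large for direct use.

## 7 Conclusion

The run-count threshold is the two-stage case of an embedding criterion. When one bank, shaped in advance, must serve every tree, no polynomial number of attempts suffices even at constant error. Approximate success probabilities nevertheless need exponentially fewer levels of nested forks than unbiased estimates or general scores do.

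## A Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.3.** If $T$ embeds, the indicator that its image has a passing leaf is unbiased.

For the converse, restrict to generators with constant traces, and put $f_T(G):=1-\operatorname{succ}_G(T)$. We claim that the constant $1$ and the functions $f_T$, over non-isomorphic trees of a given depth, are linearly independent.

At depth $0$ there is one tree, and $f_T$ takes both values $0$ and $1$. For the inductive step, consider finitely many trees, and let $T_1,\dots,T_a$ be the distinct subtrees below their roots. Let the first step choose among finitely many generators of smaller depth according to a law $\pi$. A tree with $n_i$ copies of $T_i$ then has
$$f_T=\prod_i(\mathbb E_\pi f_{T_i})^{n_i}.$$
The vectors $(\mathbb E_\pi f_{T_i})_i$ form a convex set. By induction it lies in no affine hyperplane, so it has interior points. Distinct monomials are linearly independent on such a set, which proves the claim.

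After averaging out external randomness, an estimator on $S$ is a linear combination of the products $\prod_{\ell\in L}(1-X_\ell)$ over sets $L$ of leaves. Its expectation is thus a combination of $1$ and the functions $f_{S'}$, where $S'$ is spanned by the root and some leaves of $S$. It can equal $1-f_T$ only if some $S'$ is isomorphic to $T$. ∎

Depths are always measured from the root of the whole tree. Every subtree *realises* the empty set. It realises a nonempty set $A$ of depths, with least element $t$, if it has a vertex at depth $t$ with two children whose subtrees both realise $A\setminus\{t\}$.

**Lemma A.1.** *A tree with $N$ leaves realises at most $N$ sets.*

*Proof.* A leaf realises only the empty set. Let a vertex at depth $t$ have children whose subtrees realise the families $\mathcal F_i$. Its own subtree realises the members of $\bigcup_i\mathcal F_i$, and the sets $\{t\}\cup A$ with $A$ in at least two of the $\mathcal F_i$. There are at most $\sum_i|\mathcal F_i|$ of these. ∎

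**Proof of Corollary 3.4.** The upper bound is the cited construction. For each $A\subseteq\{0,\dots,d-1\}$ of size $\lfloor\log k\rfloor$, the tree that branches in two exactly at the depths in $A$ has at most $k$ leaves. By Theorem 3.3 the bank contains it, and so realises $A$. Apply Lemma A.1. ∎

### A.2 Proofs for Section 4

Fix $A=\{t_1>\dots>t_\ell\}\subseteq\{1,\dots,d-1\}$ and probabilities $q_1,\dots,q_\ell$. A $j$-coin equals $+$ with probability $q_j$ and $-$ otherwise. We define modes $(j,\pm)$, where for $j\ge1$ the mode is entered at a vertex of depth at most $t_j$. A vertex counts as its own descendant.

- In mode $(0,+)$ all descendant leaves pass. In mode $(0,-)$ they all fail.
- In mode $(j,-)$, each descendant at depth $t_j$ tosses one $j$-coin $\tau$, and all its children enter mode $(j-1,\tau)$.
- In mode $(j,+)$, each descendant at depth $t_j+1$ tosses its own $j$-coin $\tau$ and enters mode $(j-1,\tau)$.

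Starting the root in mode $(\ell,\pm)$ defines generators $G_A^\pm$. The state is the current mode together with any coin just tossed, and traces are constant.

**Lemma A.2.** *If $S$ does not realise $A$, its verdicts have the same law under $G_A^+$ and $G_A^-$.*

*Proof.* We show by induction that modes $(j,+)$ and $(j,-)$ give the same law on any subtree that does not realise $\{t_j,\dots,t_1\}$. For $j=0$ the statement is vacuous.

In either mode, the subtrees at different vertices of depth $t_j$ are independent. Each such vertex has at most one child whose subtree realises $\{t_{j-1},\dots,t_1\}$. By induction, the laws below its other children do not depend on their coins. Sharing the coin therefore leaves the joint law unchanged. ∎

Suppose that, for every $A$ of size $\ell$, some permitted target differs by more than $2\varepsilon$ between $G_A^+$ and $G_A^-$. Its estimator distinguishes them with both error probabilities at most $1/3$, so the two laws of the data have total variation distance at least $1/3$. Lemma A.2 bounds this distance by $\mathbb P(S\text{ realises }A)$. Summing over $A$ and using Lemma A.1 gives
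$$N\ge\frac13\binom{d-1}{\ell}.\tag{4}$$

In both proofs below, the target tree has $n_j$ children at every vertex of depth $t_j$ and one child at every other internal vertex.

**Proof of Theorem 4.1.** Take $\ell=m+r$; the bound is trivial if $\ell>d-1$. Let $a_j$ and $b_j$ be the success probabilities of the subtree at a vertex of depth $t_j$ in modes $(j,+)$ and $(j,-)$. With $a_0=1$ and $b_0=0$,
$$a_j=1-\big(1-q_ja_{j-1}-(1-q_j)b_{j-1}\big)^{n_j},$$
$$b_j=1-q_j(1-a_{j-1})^{n_j}-(1-q_j)(1-b_{j-1})^{n_j}\le q_j+n_jb_{j-1}.$$

For $1\le j\le m$, take $n_j=\frac12\,32^{2^{m-j}}$ and $q_j=2/n_j$. Then $n_m=16$, and $n_{j-1}=2n_j^2$ for $j\ge2$. If $a_{j-1}\ge1/2$, then $a_j\ge1-e^{-1}$. Also $b_j\le4/n_j$ by induction, because $n_j\cdot4/n_{j-1}=2/n_j$. Hence $a_m-b_m>1/3$, which holds for $m=0$ as well.

For the remaining $r$ levels take $n_j=2$ and $q_j=1/2$. The recursion gives
$$a_j-b_j=(a_{j-1}-b_{j-1})^2/4.$$
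The final gap therefore exceeds $4\cdot12^{-2^r}\ge2\varepsilon$. The tree has $\prod_jn_j\le2^r32^{2^m-1}\le k$ leaves, so (4) applies. ∎

**Proof of Theorem 4.2.** Take $\ell=\lfloor(\log k)/6\rfloor$, $n_j=64$ and $q_j=1/2$. Let $h_0$ be the verdict. Let $h_j$ indicate that the fraction of the 64 children with $h_{j-1}=1$ lies in $[9/32,23/32]$. We show that $\mathbb Eh_j\ge7/8$ in mode $(j,+)$ and $\mathbb Eh_j\le1/8$ in mode $(j,-)$.

This is clear for $j=0$. In mode $(j,+)$ the children's indicators are i.i.d. with mean in $[14/32,18/32]$. In mode $(j,-)$, given the coin, they are i.i.d. with mean at most $4/32$ or at least $28/32$. Hoeffding's inequality bounds either error probability by $2\exp(-128(5/32)^2)<1/8$. The gap is at least $3/4>2\varepsilon$, so (4) applies.

For the upper bound, join $\lceil\varepsilon^{-2}\rceil$ copies of the universal tree at the root. Average $h$ over one embedded copy of $T$ in each, and apply Chebyshev's inequality. ∎

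**Remark A.3 (Fully recorded prefixes).** Run $G=G_A^\pm$ once on the complete $L$-ary tree and freeze the verdicts as a table. Let $\widetilde G$ emit uniform tokens from $\{1,\dots,L\}$, with the prefix as its state, and look up the verdict in the table.

On a tree with at most $N$ leaves, two siblings draw the same token with probability at most $N^2/L$. Given any tokens without such a collision, the verdicts, averaged over the table, have their law under $G$. The total variation bound used for (4) thus changes by $o(1)$ as $L\to\infty$.

Apply the same observation to $T$, and to two copies of $T$ joined at the root. It shows that the target under $\widetilde G$ has mean tending to the target under $G$, and variance tending to zero. The testing errors are then at most $1/3+o(1)$, and (4) follows again.

### A.3 Proofs for Section 5

**Proof of Lemma 5.2.** The function $\varphi_\beta(x)$ increases in $x$, decreases in $\beta$, and satisfies
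$$2^{-\beta}\min(1,x)\le\varphi_\beta(x)\le\min(1,x).$$
This gives the first two inequalities.

Let $0<\beta'<\beta$ and $\theta=\beta'/\beta$, and suppose $x'\le j^{\beta-\beta'}x$. By Hölder's inequality,
$$1+x^{-1/\beta}\le1+j^{1-\theta}\big(x'^{-1/\beta'}\big)^\theta\le(1+j)^{1-\theta}\big(1+x'^{-1/\beta'}\big)^\theta.$$
Thus $\varphi_{\beta'}(x')\le(j+1)^{\beta-\beta'}\varphi_\beta(x)$. By induction, a path of height $l$ has $y^{\beta'}\le(l+2)^{\beta-\beta'}y^\beta$, and $l+2\le H$.

Finally, with $x=\xi+\sum_cm_c$,
$$\varphi_1(x)=\frac{x}{1+x}\le1-e^{-x}\le\Phi(m)\le\min(1,x)=\lim_{\beta'\downarrow0}\varphi_{\beta'}(x).$$
Induction gives $y^\beta\le y^1\le u\le\lim_{\beta'\downarrow0}y^{\beta'}\le H^\beta y^\beta$. ∎

**Proof of Proposition 5.3.** Write $y=y^\beta$, $\varphi=\varphi_\beta$, $p=\beta+1$ and $x_v=\xi+\sum_cP_cy_c$.

*Step 1: capacity as an energy.* Put $\lambda(x):=x^{1/\beta}/(1+x^{1/\beta})$. Differentiation shows that
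$$\varphi(x)=\lambda(x)^\beta=\min_{0\le\lambda\le1}\big[\lambda^p+(1-\lambda)^px\big],\tag{5}$$
with the minimum at $\lambda(x)$.

A *potential* started at $v$ has $\psi_0=1$. To each chain $v=v_0,\dots,v_i$ it assigns a value $\psi_{i+1}\in[0,\psi_i]$, depending on that chain and on $\omega_0,\dots,\omega_i$. Its energy is the function of $\omega_0$ given by
$$J_v(\psi):=\sum_{\text{chains from }v}\mathbb E\big[(\psi_i-\psi_{i+1})^p+\xi(\omega_i)\psi_{i+1}^p\ \big|\ \omega_0\big].\tag{6}$$

We have $J_v(\psi)\ge y_v$. Indeed, by induction on height and homogeneity, the chains through a child $c$ contribute at least $\psi_1^pP_cy_c$. Hence $J_v(\psi)\ge(1-\psi_1)^p+\psi_1^px_v\ge y_v$, by (5). Equality holds for
$$\psi_i^*=\prod_{l<i}(1-\lambda_l^*),\qquad\lambda_l^*=\lambda\big(x_{v_l}(\omega_l)\big).$$
The integrands in (6) lie in $[0,1]$. So $(P_cJ_c(\psi))_c$ is a sweep whenever $\psi$ is computed from the guess.

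Given a guess $g$, put $\bar x_v=\xi+\sum_cg_c$, and define $\bar\lambda_l$ and $\bar\psi_i$ from $\bar x$ in the same way. Then
$$J_v(\bar\psi)=\bar\lambda_0^p+(1-\bar\lambda_0)^p\Big(\xi+\sum_cP_cJ_c(\bar\psi)\Big).\tag{7}$$
If $g$ is $\gamma^\beta$-accurate, then $x\le\bar x\le\gamma^\beta x$. The odds of $\lambda(x)$ are $x^{1/\beta}$, so
$$\lambda_l^*\le\bar\lambda_l\le\big(\gamma(1-\bar\lambda_l)+\bar\lambda_l\big)\lambda_l^*\le\gamma\lambda_l^*,\qquad\bar\psi_i\le\psi_i^*.\tag{8}$$

*Step 2: the first sweep.* From the given guess, compute $g'_c=P_cJ_c(\bar\psi)$. By (8), each drop $\bar\psi_i\bar\lambda_i$ is at most $20\psi_i^*\lambda_i^*$, and $\bar\psi_{i+1}\le\psi^*_{i+1}$. So $g'$ is $20^p$-accurate. By (5) and (7), it also satisfies
$$g'_v\ge P_v\,\varphi\Big(\xi+\sum_cg'_c\Big)\quad\text{for every }v.\tag{9}$$
Let $\widehat g$ be the output of the $\eta$-sweep. Since $20(1+\eta)\le1.05^{100}$, it is $21^\beta$-accurate. From now on $\bar x$, $\bar\lambda$ and $\bar\psi$ are computed from $\widehat g$, and (8) holds with $\gamma=21$.

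We claim that a path of height $l$ satisfies
$$J_v(\bar\psi)\le(1+\eta)^l\varphi(\bar x_v)\le2\lambda(\bar x_v)^\beta.\tag{10}$$
At height zero the first inequality is an equality. At height $l\ge1$, use the induction hypothesis, the bound $\varphi((1+\eta)x)\le(1+\eta)\varphi(x)$, and (9). They give
$$P_cJ_c(\bar\psi)\le(1+\eta)^lg'_c\le(1+\eta)^l\widehat g_c$$
for every child $c$. Substituting in (7) and using (5) proves the first inequality. The second holds because $(1+\eta)^H\le2$.

*Step 3: the second sweep.* Use the potential
$$\psi_i:=2\bar\psi_i-\bar\psi_i^{\,2}.$$
We show that $J_v(\psi)\le15^py_v$ by comparing (6) with the same sum for $\psi^*$. Call position $l$ of a sampled chain *close* if $\bar\lambda_l\le4\lambda_l^*$.

First consider a term of (6) in which none of the positions $0,\dots,i$ is close. For each of these positions,
$$1-\lambda_l^*\ge1-\bar\lambda_l/4\ge(1-\bar\lambda_l)^{1/4},$$
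so $\psi_i^*\ge\bar\psi_i^{1/4}$. Write $a=\bar\psi_i$ and $b=\bar\lambda_i$. By (8),
$$\psi_i-\psi_{i+1}=ab\big(2-(2-b)a\big)\le\psi_i^*\lambda_i^*\cdot a^{3/4}\big(2-(2-b)a\big)\big(21(1-b)+b\big).$$
The expression $a^{3/4}(2-(2-b)a)$ is largest at $a=6/(7(2-b))$, and $1-b\le(1-b/2)^{3/4}$. Therefore
$$(1-b)\,a^{3/4}\big(2-(2-b)a\big)\le\tfrac87\big(\tfrac37\big)^{3/4}<0.61.$$
The drop is thus at most $(21\cdot0.61+2)\psi_i^*\lambda_i^*\le15(\psi_i^*-\psi_{i+1}^*)$. Also $\psi_{i+1}\le2\psi_{i+1}^*$. So this term is at most $15^p$ times its counterpart for $\psi^*$.

Group the remaining terms by the initial segment $v_0,\dots,v_l$ that ends at the first close position, and condition on $\omega_0,\dots,\omega_l$. A group consists of that segment and all its extensions. The map $a\mapsto2a-a^2$ is 2-Lipschitz on $[0,1]$ and vanishes at zero. By (8), (10) and closeness, the group contributes at most
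$$2^p\,\bar\psi_l^{\,p}J_{v_l}(\bar\psi)\le2^p(\psi_l^*)^p\cdot2\cdot4^\beta y_{v_l}\le8^p(\psi_l^*)^py_{v_l},$$
with all functions evaluated at $\omega_l$. Under $\psi^*$ the same group contributes exactly $(\psi_l^*)^py_{v_l}$.

Summing gives $y_v\le J_v(\psi)\le15^py_v$. The second $\eta$-sweep is therefore $(1+\eta)15^{\beta+1}$-accurate. This is at most $16^\beta$, because $15(1+\eta)\le(16/15)^{100}$. ∎

**Proof of Proposition 5.4.** Write $m_c=P_cu_c$. Replacing $g$ by $\min(g,1)$ preserves accuracy. At each path put
$$a_c:=\partial_c\Phi(g)=(1-\xi)\prod_{c'\ne c}(1-g_{c'}),\qquad b:=\Phi(g)-a\cdot g.$$
Here $b$ equals $\xi$ plus $(1-\xi)$ times the probability that at least two of a family of independent events with probabilities $g_c$ occur. In particular $a_c,b\in[0,1]$. Define $w$ by the linear recursion
$$w_v=b+\sum_ca_cP_cw_c.\tag{11}$$
Unrolling (11) gives a sum over chains of products of coefficients in $[0,1]$. Hence $(P_cw_c)_c$ is a sweep.

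The family $u$ solves (11) with $b$ replaced by $b^*:=\Phi(m)-a\cdot m$. Since the $a_c$ are nonnegative, it suffices to prove
$$0\le b-b^*\le\frac{\gamma^2}{1+2\gamma}\,b^*.\tag{12}$$

Let $\Delta=g-m$, so that $0\le\Delta\le\gamma m$. The vector $\nabla\Phi(m)-a$ is nonnegative; put $D:=(\nabla\Phi(m)-a)\cdot m$. The function $h(\tau):=\nabla\Phi(m+\tau\Delta)\cdot\Delta$ is a sum of products of nonnegative, nonincreasing affine functions on $[0,1]$. It is therefore nonincreasing and convex, and
$$0\le b-b^*=\int_0^1\big(h(\tau)-h(1)\big)\,d\tau\le\frac{h(0)-h(1)}2\le\frac\gamma2D.$$

Next, $b^*-D=\Phi(m)-\nabla\Phi(m)\cdot m$. This is at least $(1-\xi)$ times the probability that exactly two of a family of independent events with probabilities $m_c$ occur. Telescoping the products in $D$ gives
$$D\le(1-\xi)\sum_{c\ne c'}m_c\Delta_{c'}\prod_{c''\ne c,c'}(1-m_{c''})\le2\gamma(b^*-D),$$
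where the sum is over ordered pairs. Thus $D\le2\gamma b^*/(1+2\gamma)$, and (12) follows. ∎

**Proof of Theorem 5.1.** Set $\eta=\varepsilon/(40H)$. We give a schedule of $\eta$-sweeps and then implement it on the bank. Rescalings between sweeps are absorbed into the next function $F$.

*Start.* Let $\beta_0=\max(100,\log k)$ and use the sweep $F=\xi(\omega_i)$, which needs no guess. Its output is at least $P_cy_c^{\beta_0}$, because $\varphi_{\beta_0}(x)\le x$. There are at most $k$ chains from $c$, and each $\omega_i$ is marginally a fork of $\omega$ at $t_c$. So the output is at most $kP_c\xi\le k2^{\beta_0}P_cy_c^{\beta_0}$. The $\eta$-sweep is therefore $20^{\beta_0}$-accurate for $y^{\beta_0}$.

*Lowering $\beta$.* Put $\kappa=1/(5\ln(20H))$. While $\beta>100$, apply Proposition 5.3, set $\beta'=\max(100,(1-\kappa)\beta)$, and multiply the guess by $H^{\beta-\beta'}$. By Lemma 5.2, the result is accurate for $y^{\beta'}$ within the factor
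$$H^{\beta-\beta'}16^\beta=20^{\beta'}(20H)^{\beta-\beta'}(4/5)^\beta\le20^{\beta'}\big(\tfrac45e^{1/5}\big)^\beta\le20^{\beta'}.$$
After $O(\kappa^{-1}\log\beta_0)=O((\log H)^2)$ sweeps we reach $\beta=100$. Multiplying by $H^{100}$ then gives a $(20H)^{100}$-accurate guess for $u$.

*Newton phase.* By Proposition 5.4, an $\eta$-sweep changes accuracy $1+\gamma$ to $1+\gamma'$, where
$$\gamma'\le(1+\eta)\min(\gamma/2,\gamma^2)+\eta.$$
For $\gamma\ge1/8$ this gives $\gamma'\le3\gamma/4$, so $O(\log H)$ sweeps reach $\gamma\le1/8$. From then on $\gamma'\le\max(4\gamma^2,2\eta)$, and $O(\log\log(1/\eta))$ more sweeps reach $\gamma\le2\eta$.

The final guess at $o$ is within $2\eta+\varepsilon/2\le\varepsilon$ of $\operatorname{succ}_G(T)$. The number $s$ of sweeps has the stated order and depends only on $k$ and $\varepsilon$. Every exact output (2) in this schedule is at least $P_cy_c^{\beta_0}$, and hence at least
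$$g_{\min}:=2^{-\beta_0}\frac{\varepsilon}{2k}\ge2^{-101}\frac{\varepsilon}{k^2}.$$

*Implementation.* Generate the bank attached to each attempt from that attempt and its seed. We compute the $j$th guess at $\omega$ from its level-$j$ bank.

Take a chain $c=v_0,\dots,v_i$ and a comb at $(\omega,t_c)$. The fork depths satisfy $t_c\le t_{v_1}<\dots<t_{v_i}$. Use the spine as $\omega_i$, and use the tooth at $t_{v_{l+1}}$ as $\omega_l$ for each $l<i$. In both the comb and the chain, $\omega_l$ separates from all later attempts just after depth $t_{v_{l+1}}$. The two families arise by running $G$ on the same tree, so they have the same law given $\omega$.

The $(j-1)$st guesses at these attempts come from their own level-$(j-1)$ banks. Summing $F$ over the chains from $c$ gives a statistic in $[0,k]$ whose conditional mean is (2). Average it over the $M$ combs and multiply by $1+\eta/3$. If the average has relative error at most $\eta/4$, the result lies in $[g'_c,(1+\eta)g'_c]$. Let $\widehat s_T$ be the $s$th guess for $o$ at the initial attempt.

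*Sampling error.* For the analysis, define repaired guesses by induction on $j$. Compute the $j$th guess from the repaired $(j-1)$st guesses, and replace it by $g'_c$ if it falls outside $[g'_c,(1+\eta)g'_c]$. Repaired guesses are functions of an attempt and its seed. They form a valid sequence of $\eta$-sweeps, so all the bounds above apply to them.

By Hoeffding's inequality and $H\le k$, any given repair has probability at most
$$2\exp\Big(-\frac{M\eta^2g_{\min}^2}{8k^2}\Big)\le2\exp\big(-c_0M\varepsilon^4/k^8\big)$$
for an absolute constant $c_0>0$.

A comb has at most $d+1$ attempts, so the bank has at most $(3Md^2)^s$ attempts. A target has at most $k$ paths. There are at most $k(kd)^k$ targets, since a tree is determined by the parent and fork depth of each path. The probability of any repair, for any target, is thus at most
$$2k^2(kd)^k(3Md^2)^s\exp\big(-c_0M\varepsilon^4/k^8\big).$$
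This is below $1/3$ for $M=\lceil(kd/\varepsilon)^C\rceil$ with a large absolute constant $C$. When no repair occurs, the computed guesses equal the repaired ones, and every $\widehat s_T$ has error at most $\varepsilon$. ∎
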